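# Sharp Convergence and Energy Limits for Semi-Federated Learning with Over-the-Air Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng et al. bounded the limiting optimality gap of semi-federated learning (SemiFL) under over-the-air distortion, for one learning rate and for condition numbers below four. We strengthen this theorem by using the fact that channel noise has the same distribution, up to scale, in every round. First, we bound the gap after any number of rounds and under any transmit power schedule, with no condition-number factor. Second, we find the exact dimension-free worst case of the limiting gap for every condition number and every stable learning rate. Third, we determine the transmit energy needed for a given gap. Let $\mu$ be the strong convexity constant, $N$ the total noise power, and $\mathcal E$ the energy budget. An explicit schedule attains the gap $0.587N/(\mu\mathcal E)$. For large dimension, condition number and budget, no power control and no processing of the over-the-air gradients can guarantee $0.582N/(\mu\mathcal E)$. The best constant is thus determined to within 0.8%, and it exceeds the Cramér–Rao value $1/2$.

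## I. Introduction

Training a model over a wireless network requires repeated aggregation of gradients. Over-the-air computation (AirComp) lets the channel form the sum, at the price of a distorted result. In the SemiFL framework of Zheng, Tian, Ni, Tian and Zhang [1], the base station (BS) combines this sum with a gradient obtained by split learning. The amplitude of the distortion sets the learning rate, and the transmit power sets the noise level.

### A. Motivations

For an $L$-smooth, $\mu$-strongly convex loss $F$ on $\mathbb R^Q$, Theorem 2 of [1] states that

$$
\lim_{t\to\infty}\mathbb E[F(\mathbf w_t)-F^*]\le \frac{L}{\mu}\,\frac{1}{4\mu-L}\Big(A^2+\frac{\sigma^2Q}{2\nu}\Big). \tag{1}
$$

Here the learning rate is $1/\mu$, $A^2$ bounds the second moment of the gradients, $\sigma^2$ is the noise power, and $\nu$ is the normalizing factor. The bound is meaningful only if $L<4\mu$. It also concerns only the limit under constant power. This leads to our first question: *what is the true limiting gap, and what can be guaranteed at a finite round when the power varies?*

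The purpose of manipulating distortion in [1] is to save energy, using low power early and high power late. Energy is minimized there one round at a time, with no benchmark for the whole run. Our second question is therefore: *how much transmit energy does a given accuracy require?*

### B. Related Work

The authors of [2], [3] designed precoding and power control for AirComp from upper bounds on the gap. The authors of [4] proved order-wise limits for over-the-air convex optimization. Reducing gradient noise geometrically to retain linear convergence is an idea from adaptive sampling [5].

For strongly convex losses and $n$ gradients of variance $v$, the optimal order of the gap is $v/(\mu n)$ [6], and the last iterate can attain it [7]. Weighted averaging gives the constant $2$ when $v$ bounds the second moment [8]. For a fixed, sufficiently regular loss, Polyak–Ruppert averaging gives an asymptotic constant of at most $1/2$ [9]. That limit is not a uniform guarantee over the class.

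Several exact analyses are recent. The author of [10] settled the noiseless rate conjectured in [11]. The authors of [12], [13] obtained exact bounds on the mean squared distance to the minimizer. The closest work on the loss itself is that of Grimmer and Shen [14], who found the exact last-iterate gap for smooth convex losses. The analyses in [12]–[14], like the proof of (1), use only the mean and variance of the noise. Remark 2 shows that our Theorem 1 is false under that information alone.

We build on two known techniques. One is synchronous coupling, used in [15] to prove that constant-step stochastic gradient descent converges in law. We couple a run with a copy of itself delayed by one round. The other is the Fisher information argument behind the van Trees inequality [16], which we combine with Hardy's inequality. The Huber losses in our hard instances are the standard extremal examples of [11].

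### C. Contributions and Organization

- We prove a last-iterate bound for every power schedule (Theorem 1). Channel noise enters only through its final level and its changes between rounds.
- We replace (1) by the exact worst-case limit, for all $L>\mu$ and all effective learning rates below $2/L$ (Theorem 2).
- We prove an energy lower bound for every BS algorithm and every adaptive power control (Theorem 3).
- We give a closed-form power schedule that nearly meets this lower bound (Theorem 4).

Section II describes the model. Section III gives the convergence results and formulates the energy problem. Section IV presents the algorithm, Section V evaluates the constants, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. SemiFL Framework and Over-the-Air Gradient Aggregation

We use the model of [1]. In round $t$, the devices transmit with power scaling factor $\omega_t$ and the BS applies the normalizing factor $\nu_t$. The BS obtains

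$$
\mathbf g^{\rm L}_t=\sqrt{\omega_t/\nu_t}\;\hat{\mathbf g}^{\rm L}_t+\hat{\mathbf n}_t,\qquad \hat{\mathbf n}_t\sim\mathcal N\Big(\mathbf 0,\frac{\sigma^2}{2\nu_t}\mathbf I\Big),
$$

where $\hat{\mathbf g}^{\rm L}_t$ is the ideal aggregate. The noise is independent across rounds and of the data. The BS also computes an edge gradient $\mathbf g_t^{\rm E}$ and updates

$$
\mathbf w_{t+1}=\mathbf w_t-\eta\,(\rho^{\rm L}\mathbf g^{\rm L}_t+\rho^{\rm E}\mathbf g^{\rm E}_t),\qquad \rho^{\rm L}+\rho^{\rm E}=1 .
$$

As in the proofs of [1], this update is applied to the whole model. The initial model $\mathbf w_1$ is deterministic.

We hold $\eta$, $\rho^{\rm L}$ and the amplitude distortion $\alpha=\sqrt{\omega_t/\nu_t}$ fixed. The powers $\omega_t>0$ form an arbitrary deterministic sequence. Define

$$
\gamma=\eta(\rho^{\rm L}\alpha+\rho^{\rm E}),\quad \chi=\frac{\rho^{\rm L}\alpha}{\rho^{\rm L}\alpha+\rho^{\rm E}},\quad N=\frac{\sigma^2Q}{2},\quad s_t=\chi\sqrt{\frac{N}{\omega_t}} .
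$$

With $\mathbf g_t=\chi\hat{\mathbf g}^{\rm L}_t+(1-\chi)\mathbf g^{\rm E}_t$, the update becomes

$$
\mathbf w_{t+1}=\mathbf w_t-\gamma(\mathbf g_t+s_t\boldsymbol\xi_t),\qquad \boldsymbol\xi_t\sim\mathcal N(\mathbf 0,\mathbf I/Q). \tag{2}
$$

Thus $\gamma$ is the effective learning rate and $s_t$ is the noise amplitude.

### B. Energy Consumption

With static channel gains, the gradient uploading energy of a round is a fixed multiple of $\omega_t$ [1, (15)]. We therefore call $\sum_t\omega_t$ the *energy* of a run. As in that formula, the normalization of the transmitted gradients is fixed. Computing and data uploading energy are not counted.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1.** We have $\mathbf g_t=\nabla f(\mathbf w_t;\Omega_t)$, where the data selections $\Omega_t$ are independent and identically distributed across rounds. Each $f(\cdot;\Omega)$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$, and $\mathbb E f(\cdot;\Omega)=F$.

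**Assumption 2.** For all $\mathbf w$, $\mathbb E\|\nabla f(\mathbf w;\Omega)-\nabla F(\mathbf w)\|^2\le\varsigma^2$.

Full-batch training satisfies both assumptions with $\varsigma=0$. Devices may hold different data distributions, and no bound on $\|\nabla F\|$ is needed. Corollary 1 covers estimates that are only unbiased, as in [1].

Let $\mathbf w^*$ minimize $F$, and write

$$
\kappa=L/\mu,\qquad \ell=L-\mu,\qquad q=1-\mu\gamma,\qquad G_T=\mathbb E[F(\mathbf w_{T+1})-F^*].
$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $0<\gamma\le1/L$. Put $s_0=0$ and

$$
V_T=q^{2T}\big(\|\nabla F(\mathbf w_1)\|^2+\varsigma^2\big)+\sum_{t=1}^Tq^{2(T-t+1)}(s_t-s_{t-1})^2 .
$$

For every $T\ge1$ and every power schedule,

$$
G_T\le\frac{\gamma s_T^2}{2}+\frac{\gamma\varsigma^2}{2q}+\frac{V_T}{2\mu}. \tag{3}
$$

Moreover, suppose that $\theta>0$ satisfies $\theta\gamma\ell<1$ and

$$
m(\theta):=\frac{(1+q)L\theta-L-\ell\theta^2}{1-\theta\gamma\ell}>0 .
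$$

Then

$$
G_T\le\frac{\theta\gamma(s_T^2+\varsigma^2)}{2}+\frac{\theta^2V_T}{2m(\theta)}. \tag{4}
$$

*Proof:* See Appendices A and B.

**Remark 1.** Bound (3) covers both the non-stable and the stable region of [1]. Raising $\alpha$ raises $\gamma$ and speeds up the decay $q^{2T}$, as long as $\gamma\le1/L$. Earlier channel noise is charged only through the increments $s_t-s_{t-1}$, which favors a gradual increase of power.

**Remark 2.** No analysis based only on the mean and power of the noise can give (3). To see this, we adapt the construction of [14]. By [11, Sec. 4.1.2], there is an even, $L$-smooth, $\mu$-strongly convex function on $\mathbb R$ for which $j$ exact steps from $x$ leave the gap $Lx^2/[2(1+\kappa(q^{-2j}-1))]$.

Take $Q=T$ and use this function in coordinate $t$, with $j=T-t$ and $x=\gamma s$. Start at the minimizer. In round $t$, let the noise be $\pm s$ in coordinate $t$, with equal probabilities. As $T\to\infty$, the gap tends to

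$$
\sum_{j\ge0}\frac{L\gamma^2s^2}{2(1+\kappa(q^{-2j}-1))}\ \ge\ \frac{\mu\gamma^2s^2\ln\kappa}{4\ln(1/q)}\ \ge\ \frac{q\gamma s^2}{4}\ln\kappa ,
$$

where the sum is compared with its integral. For channel noise of the same power, the right side of (3) tends to $\gamma s^2/2$.

**Corollary 1.** Assume only that $F$ is $L$-smooth and $\mu$-strongly convex, that $\mathbf g_t$ is unbiased given the past, and that $\mathbb E\|\mathbf g_t-\nabla F(\mathbf w_t)\|^2\le\varsigma^2$. Let $\gamma\le 1/L$, and let $B_T$ be the right side of (3) or (4) evaluated at $\varsigma=0$. Then

$$
\sqrt{G_T}\le\sqrt{B_T}+\sqrt{\kappa\gamma\varsigma^2/2}.
$$

*Proof:* See Appendix B.

We next determine the quantity that (1) estimates.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\omega_t=\omega$ for all $t$, and let $0<\gamma<2/L$. Put $v=\varsigma^2+\chi^2N/\omega$. Then $\lim_{T\to\infty}G_T$ exists and is at most

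$$
\psi=\begin{cases}\dfrac{\gamma v}{2-\mu\gamma+\sqrt{\mu^2\gamma^2+4\mu(1/L-\gamma)}},&\gamma\le 1/L,\\[3mm] \dfrac{\gamma v}{2(2-\gamma L)},&\gamma\ge 1/L.\end{cases} \tag{5}
$$

In every dimension $Q$, some instance has a limit of at least $\psi-2v/(\mu Q)$. Hence $\psi$ is the exact worst case over all dimensions.

*Proof:* See Appendix C.

**Remark 3.** For $\gamma\le1/L$ we have $\psi\le\gamma v/2$ at every condition number. In contrast, (1) is never below $(A^2+N/\nu)/(3\mu)$, and it diverges as $L$ approaches $4\mu$. At the rate $\gamma=1/\mu$ used in [1], formula (5) applies when $L<2\mu$. When $L\ge2\mu$, that rate makes the gap unbounded on the loss $L\|\mathbf w\|^2/2$, which [1] excludes through its bounded-gradient assumption.

### B. Problem Formulation

We now ask for the least gap attainable with energy $\mathcal E$. The question concerns parameters learned only through AirComp, so we take $\chi=1$. This is the situation of ordinary over-the-air federated learning and of the shallow-layer update in [1, (4)].

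A *scheme* runs for a finite number of rounds of its choice. In round $t$ it selects a model $\mathbf w_t$ and a power $\omega_t\ge0$, using all past observations and its own randomness. It then observes

$$
\mathbf y_t=\sqrt{\omega_t}\,\nabla f(\mathbf w_t;\Omega_t)+\mathbf n_t,\qquad \mathbf n_t\sim\mathcal N(\mathbf 0,\tfrac{\sigma^2}{2}\mathbf I).
$$

At the end it outputs any model $\hat{\mathbf w}$. This definition includes momentum, averaging, and every rule for choosing $\eta$ and $\nu_t$.

An *instance* satisfies Assumptions 1 and 2 and has $\mathbf w^*$ within distance $R$ of a given initial model. Define

$$
G^\star(\mathcal E)=\inf_{\text{schemes}}\ \sup_{\text{instances}}\ \mathbb E[F(\hat{\mathbf w})-F^*],
$$

where the scheme must satisfy $\mathbb E\sum_t\omega_t\le\mathcal E$ on every instance.

**Theorem 3.** Let $Q\ge3$ and $\mathcal E_0=\pi^2N/(\mu R)^2$. Then

$$
G^\star(\mathcal E)\ge\Big(1-\frac2Q\Big)^2\frac{c^-(\kappa)\,N}{\mu(\mathcal E+\mathcal E_0)},
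$$

where

$$
c^-(\kappa)=\sup_{z>0}\Big(\frac1{z^2}+\frac2z-\frac1{\kappa-1}\Big)\Big(\ln(1+z)-\frac z{1+z}\Big). \tag{6}
$$

*Proof:* See Appendix D.

**Remark 4.** The product in (6) equals $1/2+z/3+O(z^2)$ as $z\to0$. Hence $c^-(\kappa)>1/2$ for every $\kappa>1$. In high dimension, no scheme attains the Polyak–Ruppert constant uniformly over the class.

## IV. Proposed Algorithm

The algorithm keeps the amplitude distortion fixed and raises the power smoothly.

**Algorithm 1.** The inputs are $\mathcal E$, $T$, $\alpha$, $\gamma$ and a shape parameter $\beta\in[0,1)$. Set $\eta=\gamma/(\rho^{\rm L}\alpha+\rho^{\rm E})$. For $t=1,\dots,T$, perform update (2) with

$$
\omega_t=(1-\beta)\mu\gamma\mathcal E\,\frac{q^{T-t}}{(1-\beta q^{T-t+1/2})^2},\qquad \nu_t=\frac{\omega_t}{\alpha^2}.
$$

Output $\mathbf w_{T+1}$.

**Theorem 4.** Let Assumptions 1 and 2 hold and let $0<\gamma\le\min\{1/L,1/(5\mu)\}$. Algorithm 1 uses energy at most $\mathcal E$. With $\beta=1/4$ and any $\chi\le1$, it achieves

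$$
G_T\le\frac{N}{\mu\mathcal E}\Big(\frac{169}{288}+\frac{2q^T}{3\mu\gamma}\Big)+\frac{\gamma\varsigma^2}{2q}+\frac{q^{2T}(\|\nabla F(\mathbf w_1)\|^2+\varsigma^2)}{2\mu}. \tag{7}
$$

Furthermore, $G^\star(\mathcal E)\le c^+(\kappa)N/(\mu\mathcal E)$ for all $Q$, $R$, $\varsigma$ and $\mathcal E$, where

$$
c^+(\kappa)=\inf_{\substack{0\le\beta<1\\0\le y<\kappa^{-1/2}}}\left[\frac{1-\beta}{2(1+y)}+\frac{1+\beta+\beta^2/3}{8(1-\beta)(1-\kappa y^2)}\right]\le\frac{169}{288}. \tag{8}
$$

*Proof:* See Appendix E.

**Corollary 2.** Let $c^\star$ be the least constant such that $G^\star(\mathcal E)\le c^\star N/(\mu\mathcal E)$ for all problem parameters. Then

$$
0.5824<\frac{40}{9}\Big(\ln\frac74-\frac37\Big)\le c^\star\le\frac{169}{288}<0.5869 .
$$

*Proof:* The upper bound is (8). For the lower bound, take $z=3/4$ in Theorem 3 and let $\mathcal E$, then $Q$ and $\kappa$, tend to infinity. ∎

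**Remark 5.** Theorem 4 has the following consequences.

- If $\varsigma=0$, the largest admissible $\gamma$ reaches gap $\varepsilon$ with energy $0.587N/(\mu\varepsilon)$. It takes $O\big(\kappa\ln(2\kappa+\|\nabla F(\mathbf w_1)\|^2/(\mu\varepsilon))\big)$ rounds.
- Data noise and a peak power limit are both handled by lowering $\gamma$. This costs rounds but no transmit energy. By Corollary 1, the same holds for estimates that are only unbiased.
- With $\beta=0$ the schedule is $\omega_t\propto q^{-t}$, which needs no horizon. Appendix E gives the leading constant $5/8$ for it.

## V. Numerical Results

The table evaluates (6) and (8) at the listed parameters. Lower bounds are rounded down and upper bounds are rounded up. These are values of the formulas, and no training experiments were run.

| $\kappa$ | $z$ | $c^-(\kappa)\ge$ | $(\beta,y)$ | $c^+(\kappa)\le$ |
|---|---|---|---|---|
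| 2 | 0.22 | 0.5325 | (0.10, 0.30) | 0.5331 |
| 10 | 0.60 | 0.5700 | (0.20, 0.08) | 0.5730 |
| 100 | 0.75 | 0.5810 | (0.25, 0.01) | 0.5853 |
| $\to\infty$ | 0.75 | 0.5824 | (0.25, 0) | 0.5869 |

In every row, the two bounds differ by less than 0.8%.

## VI. Conclusion

We found the exact worst-case limiting gap of SemiFL and a finite-round bound for arbitrary power schedules. We also determined the best constant in the energy–accuracy law to within 0.8%. We have not closed the remaining difference. The lower bound applies to analog gradient transmission with fixed normalization, and it does not cover devices that re-encode their gradients.

## Appendix A: Two Lemmas

Write $\mathbf x=\mathbf w-\mathbf w^*$, $r_t=(\mathbb E\|\mathbf w_t-\mathbf w^*\|^2)^{1/2}$, and

$$
\Delta(\mathbf w)=2\langle\nabla F(\mathbf w),\mathbf x\rangle-\gamma\|\nabla F(\mathbf w)\|^2 .
$$

Expanding the square in (2) gives

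$$
\gamma\,\mathbb E\Delta(\mathbf w_t)\le r_t^2-r_{t+1}^2+\gamma^2(\varsigma^2+s_t^2). \tag{9}
$$

Equality holds if the data variance is exactly $\varsigma^2$.

We use two standard facts. First, a gradient step on an $L$-smooth, $\mu$-strongly convex function is Lipschitz with constant $\bar q=\max\{|1-\mu\gamma|,|1-L\gamma|\}$. For $\gamma\le1/L$ this constant is $q$. Second, $\sqrt{F-F^*}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla F\|^2\le2L(F-F^*)$.

**Lemma 1.** There are random vectors $\tilde{\mathbf w}_t$, each with the same law as $\mathbf w_t$, such that $d_t=(\mathbb E\|\mathbf w_{t+1}-\tilde{\mathbf w}_t\|^2)^{1/2}$ satisfies

$$
d_1^2\le\gamma^2\big(\|\nabla F(\mathbf w_1)\|^2+\varsigma^2+s_1^2\big),\qquad d_{t+1}^2\le\bar q^2d_t^2+\gamma^2(s_{t+1}-s_t)^2 .
$$

In particular, $|r_{t+1}-r_t|\le d_t$.

*Proof:* Let $\Phi_t(\mathbf w)=\mathbf w-\gamma\nabla f(\mathbf w;\Omega_t)$. Define

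$$
\tilde{\mathbf w}_1=\mathbf w_1,\qquad \tilde{\mathbf w}_{t+1}=\Phi_{t+1}(\tilde{\mathbf w}_t)-\gamma s_t\boldsymbol\xi_{t+1}.
$$

This is recursion (2) driven by the shifted sequence $(\Omega_{t+1},\boldsymbol\xi_{t+1})_{t\ge1}$. That sequence has the same law as the original one, so $\tilde{\mathbf w}_t$ has the law of $\mathbf w_t$.

The bound on $d_1$ follows from $\mathbf w_2-\tilde{\mathbf w}_1=-\gamma(\mathbf g_1+s_1\boldsymbol\xi_1)$. Next,

$$
\mathbf w_{t+2}-\tilde{\mathbf w}_{t+1}=\big[\Phi_{t+1}(\mathbf w_{t+1})-\Phi_{t+1}(\tilde{\mathbf w}_t)\big]-\gamma(s_{t+1}-s_t)\boldsymbol\xi_{t+1}.
$$

The bracket is independent of $\boldsymbol\xi_{t+1}$ and has norm at most $\bar q\|\mathbf w_{t+1}-\tilde{\mathbf w}_t\|$. Taking second moments gives the recursion. The last claim is the triangle inequality in $L^2$. ∎

**Lemma 2.** Let $\mathbf p=\nabla F(\mathbf w)-\mu\mathbf x$. For every $\theta>0$,

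$$
\frac\theta2\Delta(\mathbf w)-(F(\mathbf w)-F^*)\ge\frac\mu2\big(\theta(1+q)-1\big)\|\mathbf x\|^2-(1-\theta q)\langle\mathbf p,\mathbf x\rangle+\frac{1-\theta\gamma\ell}{2\ell}\|\mathbf p\|^2. \tag{10}
$$

If $\theta\gamma\ell<1$, the right side equals

$$
\frac{m(\theta)}2\|\mathbf x\|^2+\frac{1-\theta\gamma\ell}{2\ell}\|\mathbf p-\ell\zeta\mathbf x\|^2,\qquad \zeta=\frac{1-\theta q}{1-\theta\gamma\ell}. \tag{11}
$$

Equality holds in (10) at every point for the Huber losses

$$
F_a(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\begin{cases}\ell\|\mathbf x\|^2/2,&\|\mathbf x\|\le a/\ell,\\ a\|\mathbf x\|-a^2/(2\ell),&\|\mathbf x\|>a/\ell,\end{cases}\qquad a>0 .
$$

*Proof:* The function $h=F-F^*-\mu\|\mathbf x\|^2/2$ is convex and $\ell$-smooth, with gradient $\mathbf p$. Its value and gradient vanish at $\mathbf w^*$. By [17, Theorem 2.1.5],

$$
h(\mathbf w)\le\langle\mathbf p,\mathbf x\rangle-\|\mathbf p\|^2/(2\ell).
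$$

Substitution shows that this is an equality on both pieces of $F_a$. Combining it with

$$
\Delta=\mu(1+q)\|\mathbf x\|^2+2q\langle\mathbf p,\mathbf x\rangle-\gamma\|\mathbf p\|^2
$$

gives (10). Completing the square gives (11), because $\mu\gamma=1-q$ implies

$$
\mu\big(\theta(1+q)-1\big)-(1-\theta\gamma\ell)\ell\zeta^2=m(\theta). \tag{12}
$$

∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

For the analysis only, append a round $T+1$ with a noise amplitude $s\ge0$ of our choice. This does not change $G_T$. Write $r=r_{T+1}$, $r_+=r_{T+2}$ and $d=d_{T+1}$. Unrolling Lemma 1 gives

$$
|r-r_+|\le d,\qquad d^2\le\gamma^2\big(V_T+(s-s_T)^2\big). \tag{13}
$$

*Proof of (3).* Take $\theta=1/q$ in (10). The cross term vanishes. The last term is nonnegative, since $\gamma\le1/L$ is equivalent to $\gamma\ell\le q$. Hence $2q(F-F^*)\le\Delta-\mu\|\mathbf x\|^2$, and (9) yields

$$
2\gamma G_T\le r^2-\frac{r_+^2}{q}+\frac{\gamma^2(\varsigma^2+s^2)}{q}.
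$$

By Cauchy–Schwarz, $r^2\le(r_++d)^2\le r_+^2/q+d^2/(1-q)$. With (13), this gives

$$
G_T\le\frac{\gamma(\varsigma^2+s^2)}{2q}+\frac{V_T+(s-s_T)^2}{2\mu}.
$$

Choose $s=qs_T$. The two terms involving $s$ then sum to $\gamma(q+\mu\gamma)s_T^2/2=\gamma s_T^2/2$.

*Proof of (4).* Choose $s=s_T$. Then $r^2-r_+^2\le2r(r-r_+)\le2\gamma r\sqrt{V_T}$. By (9)–(11),

$$
G_T\le\frac{\theta\gamma(\varsigma^2+s_T^2)}2+\theta r\sqrt{V_T}-\frac{m(\theta)}2r^2 .
$$

Maximizing over $r$ gives (4). ∎

*Proof of Corollary 1.* Let $\bar{\mathbf w}_t$ follow (2) from $\mathbf w_1$ with exact gradients and the same channel noise. By Theorem 1, its gap is at most $B_T$. The channel noise cancels in the difference of the two runs, so

$$
\mathbb E\|\mathbf w_{t+1}-\bar{\mathbf w}_{t+1}\|^2\le q^2\,\mathbb E\|\mathbf w_t-\bar{\mathbf w}_t\|^2+\gamma^2\varsigma^2 .
$$

This second moment is therefore at most $\gamma^2\varsigma^2/(1-q^2)\le\gamma\varsigma^2/\mu$. The Lipschitz bound on $\sqrt{F-F^*}$ and the triangle inequality in $L^2$ finish the proof. ∎

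## Appendix C: Proof of Theorem 2

*Existence of the limit.* The amplitudes are constant and $\bar q<1$, so Lemma 1 gives $d_t\le\bar q^{\,t-1}d_1$. We have $|r_{t+1}-r_t|\le d_t$ and $|\sqrt{G_t}-\sqrt{G_{t-1}}|\le\sqrt{L/2}\,d_t$. Hence $r_t$ and $G_t$ converge. By (9),

$$
\limsup_{t\to\infty}\mathbb E\Delta(\mathbf w_t)\le\gamma v. \tag{14}
$$

If the data variance is exactly $\varsigma^2$, then $\mathbb E\Delta(\mathbf w_t)\to\gamma v$.

In both examples below, $f(\mathbf w;\Omega)=F(\mathbf w)+\langle\Omega,\mathbf w\rangle$ with $\Omega\sim\mathcal N(\mathbf 0,\varsigma^2\mathbf I/Q)$. The total gradient noise is then $\mathcal N(\mathbf 0,v\mathbf I/Q)$.

*The case $\gamma\ge1/L$.* Write $\mathbf g=\nabla F(\mathbf w)$. Smoothness and convexity give $2(F-F^*)\le2\langle\mathbf g,\mathbf x\rangle-\|\mathbf g\|^2/L$. Cocoercivity gives

$$
\Delta-(2-\gamma L)\big(2\langle\mathbf g,\mathbf x\rangle-\|\mathbf g\|^2/L\big)=2(\gamma L-1)\big(\langle\mathbf g,\mathbf x\rangle-\|\mathbf g\|^2/L\big)\ge0 .
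$$

Thus $F-F^*\le\Delta/[2(2-\gamma L)]$, and (14) proves the upper bound. Every step is an equality for $F=L\|\mathbf x\|^2/2$.

*The case $\gamma\le1/L$: upper bound.* Take

$$
\theta=\frac{2}{1+q+\sqrt{(1+q)^2-4\ell/L}}.
$$

The expression under the root equals $\mu^2\gamma^2+4\mu(1/L-\gamma)$, which is at least $(1-q)^2$. So $\theta\le1$ and $\theta\gamma\ell<1$. Also $m(\theta)=0$ and $\theta\gamma v/2=\psi$. Lemma 2 gives $F-F^*\le\theta\Delta/2$, and (14) proves the upper bound.

*The case $\gamma\le1/L$: lower bound.* For this $\theta$, the number $\zeta$ in (11) lies in $(0,1]$. Set

$$
b=\mu+\ell\zeta,\qquad \bar r^2=\frac{\gamma v}{b(2-\gamma b)},\qquad a=\ell\zeta\bar r,
$$

and take $F=F_a$ with $\mathbf w^*=\mathbf 0$.

An exact gradient step maps a point of norm $u$ to a point of norm $\varphi(u)=qu-\gamma\min\{\ell u,a\}$. The function $\varphi$ is $q$-Lipschitz. So is $M(u)=\sqrt{\varphi(u)^2+\gamma^2v}$, and $M(\bar r)=\bar r$.

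Given $\|\mathbf w_t\|=u$, the variable $\|\mathbf w_{t+1}\|^2$ has mean $M(u)^2$ and variance

$$
\frac{4\gamma^2v\varphi(u)^2+2\gamma^4v^2}{Q}\le\frac{4\gamma^2v}{Q}M(u)^2 .
$$

For $X\ge0$ we have $|X-M|\le|X^2-M^2|/M$. Hence the $L^2$ norm $e_t$ of $\|\mathbf w_t\|-\bar r$ satisfies $e_{t+1}\le qe_t+2\gamma\sqrt{v/Q}$. It follows that $\limsup_t e_t^2\le4v/(\mu^2Q)$.

On both pieces of $F_a$ we have $\|\mathbf p-\ell\zeta\mathbf x\|\le\ell\zeta\,\big|\|\mathbf x\|-\bar r\big|$. By (12), $(1-\theta\gamma\ell)\ell\zeta^2=\mu(\theta(1+q)-1)\le\mu$. The equality case of Lemma 2 therefore gives

$$
\mathbb EF_a(\mathbf w_t)\ge\frac\theta2\mathbb E\Delta(\mathbf w_t)-\frac\mu2e_t^2 .
$$

The limit is at least $\psi-2v/(\mu Q)$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: the instances.* Let the given initial model be the origin. Take $F(\mathbf w)=F_a(\mathbf w-\mathbf u)$ with no data noise. The parameter $a$ is chosen in Step 5.

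Draw the coordinates of $\mathbf u$ independently with density $b^{-1}\cos^2(\pi u/(2b))$ on $[-b,b]$, where $b=R/\sqrt Q$. Then $\|\mathbf u\|\le R$. It suffices to bound the gap averaged over $\mathbf u$. The energy constraint also holds under this average.

Let $\mathcal H_t$ consist of the scheme's randomness and $\mathbf y_1,\dots,\mathbf y_{t-1}$. Let $P_t$ be the density of $\mathbf u$ given $\mathcal H_t$. It is proportional to the prior times Gaussian likelihoods whose means are Lipschitz in $\mathbf u$. Hence $\sqrt{P_t}$ is Lipschitz and compactly supported. Define the normalized Fisher information

$$
J_t=\frac{4}{(Q-2)^2}\int\|\nabla\sqrt{P_t}\|^2=\frac{\mathbb E[\|\nabla\ln P_t(\mathbf u)\|^2\mid\mathcal H_t]}{(Q-2)^2}.
$$

Each coordinate of the prior has Fisher information $\pi^2/b^2$. With $\tau=Q^2/(Q-2)^2$, this gives $J_1=\tau\pi^2/R^2$.

*Step 2: no query is close to the minimizer.* Hardy's inequality [18] states that, for $Q\ge3$, every compactly supported Lipschitz function $\phi$ and every point $\mathbf w$ satisfy

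$$
\int\frac{\phi(\mathbf u)^2}{\|\mathbf u-\mathbf w\|^2}\,d\mathbf u\le\frac4{(Q-2)^2}\int\|\nabla\phi\|^2 .
$$

Apply it to $\phi=\sqrt{P_t}$. For every $\mathcal H_t$-measurable $\mathbf w$,

$$
\mathbb E\big[\|\mathbf w-\mathbf u\|^{-2}\mid\mathcal H_t\big]\le J_t . \tag{15}
$$

*Step 3: the information gained in a round.* Let $\mathbf H$ be the Hessian of $F_a$ at $\mathbf w_t-\mathbf u$, which exists almost surely. On both pieces of $F_a$, its eigenvalues lie in $[\mu,\ \mu+a/\|\mathbf w_t-\mathbf u\|]$. By Bayes' rule,

$$
\nabla\ln P_{t+1}(\mathbf u)=\nabla\ln P_t(\mathbf u)-\frac{2\sqrt{\omega_t}}{\sigma^2}\mathbf H\mathbf n_t .
$$

The noise $\mathbf n_t$ is centered and independent of $(\mathcal H_t,\mathbf u)$, so the cross term vanishes when we take second moments. Minkowski's inequality and (15) then give

$$
\mathbb E[J_{t+1}\mid\mathcal H_t]-J_t=\frac{2\omega_t\,\mathbb E[\operatorname{tr}\mathbf H^2\mid\mathcal H_t]}{\sigma^2(Q-2)^2}\le\frac{\tau\omega_t}{N}\big(\mu+a\sqrt{J_t}\big)^2 .
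$$

The function $\Psi(J)=\int_0^J(\mu+a\sqrt j)^{-2}dj$ is increasing and concave. Its tangent bound at $J_t$ yields

$$
\mathbb E[\Psi(J_{t+1})\mid\mathcal H_t]\le\Psi(J_t)+\tau\omega_t/N .
$$

Sum over the $T$ rounds of the scheme and use $\Psi(J_1)\le J_1/\mu^2$. This gives

$$
\mathbb E\Psi(J_{T+1})\le I:=\tau(\mathcal E+\mathcal E_0)/N. \tag{16}
$$

*Step 4: the gap of the output.* For all $\mathbf x$,

$$
F_a(\mathbf x)\ge\mu\|\mathbf x\|^2/2+a\|\mathbf x\|-a^2/(2\ell).
$$

By (15) and Jensen's inequality, the conditional gap of the output given $\mathcal H_{T+1}$ is at least $\Gamma(J_{T+1})$, where

$$
\Gamma(J)=\frac{\mu}{2J}+\frac a{\sqrt J}-\frac{a^2}{2\ell}.
$$

The ratio

$$
\frac{\Gamma'(J)}{\Psi'(J)}=-\frac12\big(\mu J^{-2/3}+aJ^{-1/6}\big)^3
$$

is negative and increasing in $J$. Also, $\Psi$ maps $(0,\infty)$ onto itself. Hence $\Gamma\circ\Psi^{-1}$ is decreasing and convex. By Jensen's inequality and (16), the average gap is at least $\Gamma(\Psi^{-1}(I))$.

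*Step 5: the choice of $a$.* At $J=(\mu z/a)^2$, direct computation gives

$$
\Psi(J)=\frac2{a^2}\Big(\ln(1+z)-\frac z{1+z}\Big),\qquad \Gamma(J)=\frac{a^2}{2\mu}\Big(\frac1{z^2}+\frac2z-\frac1{\kappa-1}\Big).
$$

Given $z>0$, choose $a$ so that the first expression equals $I$. The second is then the product in (6) divided by $\mu I$. Taking the supremum over $z$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4

Put $\lambda=\sqrt q$.

*Energy.* The arithmetic–geometric mean inequality gives $1+q+\dots+q^n\ge(n+1)\lambda^n$. Therefore

$$
\sum_{j\ge0}\frac{q^j}{(1-\beta\lambda q^j)^2}=\sum_{n\ge0}\frac{(n+1)(\beta\lambda)^n}{1-q^{n+1}}\le\frac1{(1-q)(1-\beta)} .
$$

Since $1-q=\mu\gamma$, we obtain $\sum_t\omega_t\le\mathcal E$.

*Noise increments.* Every channel term in Theorem 1 is proportional to $\chi^2\le1$, so we may take $\chi=1$. Let $c^2=N/[(1-\beta)\mu\gamma\mathcal E]$. Then

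$$
s_t=c\big(\lambda^{-(T-t)}-\beta\lambda^{T-t+1}\big),\qquad s_T=c(1-\beta\lambda).
$$

For $t\ge2$ and $i=T-t+1$, we have $s_{t-1}-s_t=c(1-\lambda)(\lambda^{-i}+\beta\lambda^i)$. Hence

$$
\begin{aligned}
\sum_{t=2}^Tq^{2(T-t+1)}(s_t-s_{t-1})^2&\le c^2(1-\lambda)^2\Big[\frac q{1-q}+\frac{2\beta q^2}{1-q^2}+\frac{\beta^2q^3}{1-q^3}\Big]\\
&=\frac{c^2\mu\gamma\,q}{(1+\lambda)^2}\Big[1+\frac{2\beta q}{1+q}+\frac{\beta^2q^2}{1+q+q^2}\Big]\\
&\le c^2\mu\gamma\,\frac\lambda4\Big(1+\beta\lambda+\frac{\beta^2\lambda^2}3\Big).
\end{aligned}\tag{17}
$$

The last step uses $(1+\lambda)^2\ge4\lambda$, $1+q\ge2\lambda$ and $1+q+q^2\ge3q$. The term $t=1$ in $V_T$ is $q^{2T}s_1^2\le c^2q^T$.

*Proof of (7).* In (3), the term $\gamma s_T^2/2$ and the sum (17) together contribute at most $\gamma c^2S/2$, where

$$
S=(1-\beta\lambda)^2+\frac\lambda4\Big(1+\beta\lambda+\frac{\beta^2\lambda^2}3\Big).
$$

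For $\beta=0$ we have $S\le5/4$, which gives the constant $5/8$ of Remark 5. For $\beta=1/4$,

$$
192S=169-(1-\lambda)(\lambda^2+25\lambda-23).
$$

The condition $\mu\gamma\le1/5$ gives $\lambda^2\ge4/5$, so $\lambda^2+25\lambda>23$ and $S\le169/192$. Since $\gamma c^2/2=2N/(3\mu\mathcal E)$, the contribution is at most $169N/(288\mu\mathcal E)$. The remaining terms of (3) give the remaining terms of (7).

*Proof of (8).* Fix $\beta$ and $y$, and put $\theta=1/(1+y)$. As $\gamma\to0$,

$$
m(\theta)\to\mu\theta^2-L(1-\theta)^2=\mu\theta^2(1-\kappa y^2)>0 .
$$

So (4) applies for all small $\gamma$. Insert (17) and the bound $\|\nabla F(\mathbf w_1)\|\le LR$, which holds on every instance. Let $T\to\infty$ and then $\gamma\to0$. The resulting bound tends to $N/(\mu\mathcal E)$ times the bracket in (8). The choice $(\beta,y)=(1/4,0)$ gives $169/288$. ∎
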